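# SPATIAL ADAPTATION OVER BESOV BALLS UNDER GENERAL LOSS FUNCTIONS: A COMPLETE CLASS THEOREM, UP TO CONSTANTS, FOR KERNEL ESTIMATES WITH VARIABLE BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a family of variable bandwidth kernel estimates for a signal on $[0,1]$ observed in small Gaussian white noise. For every estimate, one member of the family has no larger maximal risk, up to constant factors in the risk, the scale of the error and the radius of the class. This holds simultaneously for all bounded Besov balls with smoothness below the order of the kernel, all $L_r$ norms with $1\le r<\infty$, and all nondecreasing loss functions. We also find the optimal adaptive rates for a class of losses ranging from powers to $\exp(z^2)$. For $r>2$, rapid growth of the loss can make adaptation cost a power of the noise level.

## 1. Introduction

A curve that is smooth in some places and rough in others calls for an amount of smoothing that changes with the location. Procedures of this kind are usually compared by a moment of their $L_r$ error. A moment says little about rare large errors, and the ranking of procedures may change when such errors are penalized heavily. It is therefore natural to ask what a variable bandwidth can achieve under an arbitrary loss function.

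For power losses much is known. Donoho, Johnstone, Kerkyacharian and Picard (1995, 1996) and Delyon and Juditsky (1996) studied wavelet thresholding over Besov balls. Lepski, Mammen and Spokoiny (1997), cited below as LMS, showed that a local bandwidth selector attains the minimax rates, apart from logarithmic factors when the smoothness is unknown or the parameters lie on a critical boundary. A related procedure is due to Goldenshluger and Nemirovski (1997). The logarithmic cost of unknown smoothness was removed for wavelets by Juditsky (1997) and Johnstone and Silverman (2005). For kernel estimates it was removed by Lepski (2015), who also treats anisotropic classes. Goldenshluger and Lepski (2014) found an additional rate for bounded functions of low smoothness. Schmidt-Hieber (2013) obtained adaptation over Hölder balls in all $L_r$ norms at once.

Less is known about the tails of the error. Exponential bounds for adaptive estimates in $L_2$ are given by Birgé and Massart (2001); see Liautaud, Gaillard and Wintenberger (2026) for a recent high probability result on Besov balls. Puhalskii and Spokoiny (1998) study large deviation efficiency, and Ma, Verchand and Samworth (2024) study minimax quantiles. For linear functionals, the cost of adaptation is known to depend on the criterion [Lepski (1990), Brown and Low (1996), Cai and Low (2005)]. Closest to our subject is the paper of Hoffmann, Rousseau and Schmidt-Hieber (2015). They bound the tails of adaptive posterior distributions from below by a modulus of continuity, and attain the bound over Hölder balls in $L_2$ and $L_\infty$.

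In this paper we replace the rate optimality in the main theorem of LMS by a comparison with every other estimate. Our kernel estimates are indexed by one monotone function and a clipping level. Theorem 3.1 shows that any estimate is dominated, up to constants and a fixed enlargement of the ball, by one of them. The same member works for all bounded Besov balls within the order of the kernel, all $1\le r<\infty$ and all nondecreasing losses. Theorem 3.2 gives explicit optimal adaptive rates for regular losses that grow at most like $\exp(cz^2)$. Its special case of power losses contains the rate bounds of LMS and removes their superfluous factors. For $r>2$ it reveals a new threshold: under the loss $\exp(z^\gamma)$, $0<\gamma\le2$, adaptation at the minimax rate is possible over every finite family of Hölder balls if and only if $\gamma\le4/r$. We know of no earlier version of either theorem. We do not treat $r=\infty$, several dimensions or sharp constants.

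The procedure is described in Section 2 and the results are stated in Section 3. Section 4 contains examples. All proofs are in Section 5.

## 2. A bandwidth selector with a prescribed tolerance

We observe

$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le1, \tag{2.1}$$

where $W$ is a Brownian motion and $\sigma\in(0,1)$ is known. An estimate is a measurable function of $Y$ with values in $L_1[0,1]$. We write $\ell=\log(1/\sigma)$, and $|S|$ for the Lebesgue measure of $S\subset[0,1]$.

Fix an integer $k\ge0$ and a number $\kappa\ge1$. For $h=2^{-j}$, $j\ge0$, we use measurable kernels on $[0,1]^2$ with the following property.

**(K)** $|K_h(t,y)|\le\kappa h^{-1}\mathbb I(|t-y|\le h)$, and $\int K_h(t,y)P(y)\,dy=P(t)$ for all polynomials $P$ of degree at most $k$.

Bounded convolution kernels on $[-1,1]$ with $k$ vanishing moments and the usual boundary corrections satisfy (K). Put $K_hg(t)=\int K_h(t,y)g(y)\,dy$ and

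$$\hat f_h(t)=\int K_h(t,y)\,dY(y)=K_hf(t)+\sigma\xi_h(t).$$

Bandwidths are taken from $\mathcal H=\{2^{-j}:j\ge0,\ 2^{-j}\ge\sigma^2\}$. We also need a grid of *heights* $A_i=2^i\sigma$, $i\ge0$.

The selector depends on a nondecreasing function $v:(0,\infty)\to[0,\infty)$, which we call the *tolerance*. For $e\in\{0,1\}$ define

$$G_i(h)=6\exp\Big(-\frac{A_i^2h}{16\kappa^2\sigma^2}\Big),\qquad m_i=\min\Big\{1,\frac{8\kappa^2v(A_i)}{A_i^2}\Big\},\qquad Q_i^e(h)=G_i(h)+e\,m_i\,\mathbb I(h<m_i).$$

*Step 1: two bandwidths for each height.* Let

$$d_i(h,\eta)=|\{|\hat f_h-\hat f_\eta|>6A_i\}|,\qquad D_i^e(h)=\max_{\eta\in\mathcal H,\ \eta\le h}[d_i(h,\eta)-2Q_i^e(\eta)]_+ .$$

Let $\hat h_i^e$ be the largest minimizer of $D_i^e+2Q_i^e$ over $\mathcal H$, and put $F_i^e=\hat f_{\hat h_i^e}$.

*Step 2: choice between them.* With $\delta_i=|\{|F_i^1-F_i^0|>18A_i\}|$, let $\hat n$ be the first $i\ge0$ such that

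$$\sum_{i'\ge i}A_{i'}^2\delta_{i'}\le2000\kappa^2v(A_i). \tag{2.2}$$

Such an index exists. The series converges because each $\hat f_h$ is in $L_2$, and all its terms vanish if $v\equiv0$. By monotonicity, (2.2) holds for all $i\ge\hat n$. Put $\hat h_i=\hat h_i^1$ for $i\ge\hat n$ and $\hat h_i=\hat h_i^0$ for $i<\hat n$, and write $F_i=\hat f_{\hat h_i}$.

*Step 3: local choice of the height.* Let

$$\hat\imath(t)=\min\{i\ge0:|F_i(t)-F_{i'}(t)|\le54A_{i'}\text{ for all }i'>i\}.$$

This is finite because $\mathcal H$ is finite. The local bandwidth is $\hat h(t)=\hat h_{\hat\imath(t)}$, and the estimate is

$$\hat f^{v}(t)=\hat f_{\hat h(t)}(t).$$

For $1\le T\le\infty$, we write $\hat f^{v,T}$ for $\hat f^v$ clipped to $[-T,T]$.

The penalties have a simple meaning. The number $G_i(h)$ bounds the length of the set where typical noise exceeds $A_i$. A peak of height $A_i$ and width $m_i<1$ has squared $L_2$ norm of order $v(A_i)$, and the second penalty allows such a peak to be smoothed away. A large tolerance thus protects against unusual noise at the expense of bias. Step 2 limits the total amount that is removed.

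Step 1 is the rule of Goldenshluger and Lepski (2011), with the length of an exceedance set in place of a norm. Step 3 is the rule of Lepski (1990). It differs from its use in LMS in that the local comparison runs over heights.

## 3. Completeness and adaptation under general losses

As in LMS, we describe Besov balls by local oscillations. Let

$$\operatorname{osc}_jf(t)=\inf_P\,2^j\int_{y\in[0,1],\,|y-t|\le2^{-j}}|f(y)-P(y)|\,dy,$$

where $P$ runs over the polynomials of degree at most $k$. For $0<s<k+1$ and $1\le p,q\le\infty$ put

$$\|f\|_{s,p,q}=\|f\|_p+\big\|(2^{js}\|\operatorname{osc}_jf\|_p)_{j\ge0}\big\|_{\ell_q}.$$

This is one of the equivalent norms of $B^s_{p,q}$ [Triebel (1992)]. By a *ball* we mean a set

$$B=\{f:\|f\|_{s,p,q}\le M,\ \|f\|_\infty\le L\},\qquad M,L>0,$$

with parameters in this range. For $sp>1$ the second restriction is void if $L$ is large, so these sets include the classes of LMS. We write $\lambda B=\{\lambda f:f\in B\}$. The index of the loss, called $p'$ in LMS, is $r\in[1,\infty)$. We do not need their condition $s>(1/p-1/r)_+$.

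**Theorem 3.1.** *Assume* (K). *For every $\sigma$ and every estimate $\tilde f$ there are a tolerance $v$ and a level $T$ with the following property. For every ball $B$, every $1\le r<\infty$ and every nondecreasing $w:[0,\infty]\to[0,\infty]$,*

$$\sup_{f\in B}E_f\,w\big(C^{-1}\|\hat f^{v,T}-f\|_r\big)\le4\sup_{f\in\lambda B}E_f\,w\big(\|\tilde f-f\|_r\big), \tag{3.1}$$

*provided that $\sigma\le\sigma_0$. The constants $C$, $\lambda$ and $\sigma_0>0$ depend only on $B$, $r$, $k$ and $\kappa$. The pair $(v,T)$ is determined by $\sigma$ and the law of $\tilde f$ under $f=0$.*

The constants do not depend on $\tilde f$ or $w$. In particular, $w$ may vary with $\sigma$, and indicator functions give a comparison of error probabilities at all levels. Whatever compromise between smoothness classes, norms and losses an estimate makes, a kernel estimate makes the same compromise up to constants. We do not know whether $\lambda=1$ is possible.

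We now turn to explicit rates. Put

$$\beta=(s-1/p)_+,\qquad \nu=\frac{\beta+\min(sp,1)/r}{2\beta+1},\qquad\theta=\frac{\beta+1/r}{\beta+1/2},$$

and

$$R=R_\sigma(B)=\begin{cases}\sigma^{2s/(2s+1)},&(2s+1)p>r\quad\text{(dense zone)},\\ (\sigma^2\ell)^{s/(2s+1)}\,\ell^{(1-p/q)_+/r},&(2s+1)p=r\quad\text{(critical zone)},\\ (\sigma^2\ell)^{\nu},&(2s+1)p<r\quad\text{(sparse zone)}.\end{cases}$$

Note that $\theta<1$ for $r>2$. We will use the relations

$$\sigma^{2s/(2s+1)}=O(R),\qquad\qquad\sigma^2\ell=O(R^{2/\theta})\quad(r>2). \tag{3.2}$$

For $sp\ge1$ they follow from $\nu=\theta/2$ and

$$\frac\theta2-\frac s{2s+1}=\frac{(2s+1)/r-1/p}{(2\beta+1)(2s+1)}.$$

For $sp<1$, the exponent of $\sigma^2$ in $R$ is $\min\{s/(2s+1),sp/r\}$, which is less than $1/r=\theta/2$.

We consider losses $\exp\Psi$, where $\Psi:[0,\infty)\to[0,\infty)$ satisfies the following condition.

**(L)** $\Psi$ is nondecreasing and unbounded, and $\Psi(z)/z^2$ is nonincreasing on $(0,\infty)$.

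Then $\Psi$ is positive and continuous on $(0,\infty)$, and $\Psi(az)\le a^2\Psi(z)$ for $a\ge1$. Examples are $m\log(1+z)$ with $m>0$, and $z^\gamma$ with $0<\gamma\le2$.

Let $\rho=\rho_\sigma\ge\sigma$ be the accuracy required at $f=0$, for instance the rate on the smoothest ball under consideration. Put $\varphi_\sigma(B)=R$ if $r\le2$, and

$$\varphi_\sigma(B)=\min\big\{x\ge\max(R,\rho):\ \sigma^2\Psi(x/\rho)\le x^{2/\theta}\big\}\qquad\text{if }r>2. \tag{3.3}$$

**Theorem 3.2.** *Assume* (K) *and* (L), *and fix $1\le r<\infty$ and $\rho_\sigma\ge\sigma$.*

(i) *There is a tolerance $v$, depending only on $\sigma,r,\Psi$ and $\rho$, such that $\hat f=\hat f^v$ satisfies*

$$E_0\exp\Psi\Big(\frac{\|\hat f\|_r}{C\rho_\sigma}\Big)\le C \tag{3.4}$$

*and, for every ball $B$ with $\rho_\sigma=O(R_\sigma(B))$,*

$$\sup_{f\in B}E_f\exp\Psi\Big(\frac{\|\hat f-f\|_r}{C\varphi_\sigma(B)}\Big)\le C. \tag{3.5}$$

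*Both bounds hold for small $\sigma$, with constants that do not depend on $\sigma$. The constant in* (3.5) *may depend on $B$. For $r\le2$ one can take $v\equiv0$.*

(ii) *Suppose that some estimates satisfy* (3.4), *and satisfy* (3.5) *on such a ball with $\varphi'_\sigma$ in place of $\varphi_\sigma(B)$. Then $\varphi_\sigma(B)=O(\varphi'_\sigma)$.*

Both theorems rest on one deviation bound, which is valid for every tolerance. For a constant $C_0$, and with $0^0=1$, put

$$\mathcal A=\big\{i:A_i\le C_0\min\{1,v(A_i)/A_i^2\}^\beta\big\},\qquad\Pi=\max_{i\in\mathcal A}\big(A_i^{r-2}v(A_i)\big)^{1/r}. \tag{3.6}$$

We set $\Pi=0$ if $\mathcal A$ is empty. Up to constants, $\mathcal A$ lists the heights at which the tolerated peaks belong to $B$, and $\Pi$ is the largest $L_r$ norm of such a peak.

**Proposition 3.3.** *Assume* (K). *There are $C_0$, $C$ and $\sigma_0>0$, depending only on $B,r,k$ and $\kappa$, such that the following holds for $\sigma\le\sigma_0$, every tolerance $v$, every $f\in B$ and every $u>0$. With probability at least $1-e^{-u}$,*

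$$\|\hat f^v-f\|_r\le C\{R+\Pi+\sigma\sqrt u+\Delta\}. \tag{3.7}$$

*Here $\Delta=0$ if $r\le2$. If $r>2$, then $\Delta=(\sigma^2uA^{r-2})^{1/r}$, where $A$ is any number with $v(A)\ge\sigma^2u$. For $f=0$, the sum $R+\Pi$ can be replaced by $\sigma$.*

## 4. Some examples

Let $r>2$ and $\rho=O(R)$. From (3.3) and (L),

$$\varphi_\sigma(B)\asymp R\quad\text{if and only if}\quad\Psi(R/\rho)=O(\Lambda_\sigma(B)),\qquad\Lambda_\sigma(B)=\sigma^{-2}R^{2/\theta}. \tag{4.1}$$

By (3.2), this condition holds for $\rho=R$. So on a single known ball, $R$ is the minimax rate for every loss satisfying (L).

Now take a family of balls that contains a ball $B_*$ with the fastest rate, and put $\rho=R_\sigma(B_*)$. Since $0\in B_*$, rate optimality on $B_*$ implies (3.4). Hence *one estimate attains the minimax rate on all balls of the family if and only if the condition in* (4.1) *holds for each of them*. For $r\le2$ no condition is needed.

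**Power losses.** Take $\Psi(z)=m\log(1+z)$ and $\rho=\sigma$. Then (4.1) follows from (3.2). For given $m>0$ and $1\le r<\infty$ we thus obtain one estimate with

$$\sup_{f\in B}E_f\|\hat f-f\|_r^m=O(R_\sigma(B)^m)\qquad\text{for all balls }B.$$

For $m=r$ this gives the bound in Theorem 3.1 of LMS without knowledge of $s$. In the critical zone their factor $\ell$ is reduced to $\ell^{(1-p/q)_+}$, and in the sparse zone with $sp<1$ the power of $\sigma$ is improved. These refinements are of the kinds found in the papers cited in the Introduction. The new phenomena appear for faster growing losses.

**The sparse zone.** If $B$ is in the sparse zone and $sp\ge1$, then $\Lambda_\sigma(B)=\ell$. Suppose that the family contains such a ball, and that $R_\sigma(B)/R_\sigma(B_*)\ge\sigma^{-a}$ for some $a>0$. Then (4.1) forces $\Psi(z)=O(\log z)$ as $z\to\infty$. By (3.2) this is also sufficient. Among the losses satisfying (L), exactly those of at most polynomial growth permit adaptation at the minimax rate over such a family.

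**Exponential losses.** For $\Psi(z)=z^\gamma$, $0<\gamma\le2$, and $r>2$, formula (3.3) gives

$$\varphi_\sigma(B)\asymp\max\big\{R,\ (\sigma^2\rho^{-\gamma})^{\theta/(2-\gamma\theta)}\big\}.$$

On Hölder–Zygmund balls ($p=q=\infty$) we have $\Lambda_\sigma(B)=\sigma^{-2/(sr+1)}$. Adaptation at the minimax rate between smoothness $s$ and $s_*>s$ is therefore possible if and only if

$$\gamma\le\frac{(2s+1)(2s_*+1)}{(sr+1)(s_*-s)}.$$

The right-hand side exceeds $4/r$, and tends to $4/r$ when first $s_*$ and then $s$ tend to infinity. This proves the threshold stated in the Introduction, with $k$ chosen so that $s_*<k+1$.

For a numerical case, let $r=8$ and $\gamma=2$. Among estimates with the optimal rate $\sigma^{4/5}$ for $s_*=2$, the best rate for $s=1$ is $\sigma^{3/5}$, although the minimax rate is $\sigma^{2/3}$.

## 5. Proofs

Throughout, $\sigma$ is small enough. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $B,r,k$ and $\kappa$. In the proof of Theorem 3.2 they may also depend on $\Psi$ and on the constants in its hypotheses. We begin with the proposition, for which we need three lemmas.

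**Lemma 5.1.** *There is a constant $C_1$, and for each $f\in B$ a sequence with $\|(a_j)\|_{\ell_q}\lesssim1$, such that for all dyadic $\eta\le2^{-j}$,*

$$\|K_\eta f-f\|_p\le a_j2^{-js},\qquad\|K_\eta f-f\|_\infty\le C_1\eta^\beta .$$

*Proof.* By (K), $|K_{2^{-i}}f-K_{2^{-i-1}}f|\le3\kappa\operatorname{osc}_if$, and $K_hf\to f$ at Lebesgue points. Hence $|K_\eta f-f|\le3\kappa\sum_{i\ge j}\operatorname{osc}_if$ almost everywhere. The first bound follows with $a_j=3\kappa2^{js}\sum_{i\ge j}\|\operatorname{osc}_if\|_p$, by Young's inequality.

If $sp\le1$, take $C_1=(2\kappa+1)L$. Let $sp>1$. For $i\ge1$ and $|t-t'|\le2^{-i}$ we have $\operatorname{osc}_if(t)\le2\operatorname{osc}_{i-1}f(t')$. Averaging over $t'$ gives $\|\operatorname{osc}_if\|_\infty\lesssim2^{i/p}2^{-is}=2^{-i\beta}$. This also holds for $i=0$, since $\operatorname{osc}_0f$ is constant. Summing over $i\ge j$ with $2^{-j}=\eta$ completes the proof. □

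Define

$$b_i(h)=\max_{\eta\in\mathcal H,\ \eta\le h}|\{|K_\eta f-f|>A_i\}|,\qquad\omega_i=\min\Big\{1,\ \min_{h\in\mathcal H}[b_i(h)+G_i(h)]\Big\}.$$

**Lemma 5.2.** *Uniformly in $f\in B$, $\sum_iA_i^r\omega_i\lesssim R^r$.*

*Proof.* Put $A_-=\sigma^{2s/(2s+1)}$ and $A_+=C_2(\sigma^2\ell)^{\beta/(2\beta+1)}$, where $C_2=\max\{2^\beta C_1,4\kappa\sqrt r\}$. Heights $A_i\le A_-$ contribute $O(A_-^r)=O(R^r)$.

For $A_i>A_+$ use the smallest $h\in\mathcal H$ with $h\ge(\sigma^2\ell)^{1/(2\beta+1)}$. Then $b_i(h)=0$ by Lemma 5.1, and $G_i(h)\le6\exp(-r\ell A_i^2/A_+^2)$. These heights contribute $O(\sigma^r)$.

For $A_-<A_i\le A_+$ put

$$z_i=A_i/A_-,\qquad y_i=16\kappa^2(r+1)\sigma^2A_i^{-2}\log(ez_i).$$

We have $\sigma^2\lesssim y_i\le1$. So the smallest $h=2^{-j(i)}\in\mathcal H$ with $h\ge y_i$ satisfies $h\asymp y_i$, and $G_i(h)\le6z_i^{-r-1}$. Markov's inequality gives $b_i(h)\le(a_{j(i)}h^s/A_i)^p$. If $p=\infty$, we use this bound with $r$ in place of $p$, which leaves us in the dense zone. Since $A_-^{2s+1}=\sigma^{2s}$,

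$$A_i^r\omega_i\lesssim A_-^r\big\{z_i^{-1}+a_{j(i)}^p\,z_i^{\,r-(2s+1)p}\log^{sp}(ez_i)\big\}.$$

In the dense zone the sum over $i$ is $O(A_-^r)$.

In the critical zone there are $O(\ell)$ terms, and $\log(ez_i)\lesssim\ell$. As $y_{i+1}\le y_i/2$, each value of $j(i)$ occurs a bounded number of times. By Hölder's inequality, the sum is $O(A_-^r\ell^{sp+(1-p/q)_+})=O(R^r)$.

In the sparse zone the sum is $O(A_-^r+A_+^{r-(2s+1)p}(\sigma^2\ell)^{sp})$. The second term is of order $(\sigma^2\ell)^{sp}$ if $sp\le1$, and of order $(\sigma^2\ell)^{(\beta r+1)/(2\beta+1)}$ if $sp>1$. In both cases this equals $R^r$. □

The next lemma splits the noise into a typical part and a shift of bounded energy. The typical part obeys a bound of the Besov–Orlicz type found for Brownian motion by Ciesielski (1993). Treating the noise as deterministic on such an event follows Donoho, Johnstone, Kerkyacharian and Picard (1995).

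**Lemma 5.3.** *With probability at least $1-e^{-u}$ there are functions $g$ and $\xi'_h$ such that $\|g\|_2^2\le2\sigma^2u$ and, for all $h\in\mathcal H$ and $i\ge0$,*

$$\sigma\xi_h=\sigma\xi'_h+K_hg,\qquad|\{\sigma|\xi'_h|>A_i\}|\le G_i(h).$$

*Proof.* The vector $\xi=(\xi_h)_{h\in\mathcal H}$ is centered Gaussian in $L_2[0,1]^{\mathcal H}$. The unit ball of its Cameron–Martin space is $\mathcal O=\{(K_hg)_h:\|g\|_2\le1\}$. Let $\mathcal T$ be the set of vectors $\xi'$ with

$$X_h(\xi'):=\int_0^1\exp\Big(\frac{h\,\xi'_h(t)^2}{16\kappa^2}\Big)dt\le6\qquad\text{for all }h\in\mathcal H.$$

It is closed by Fatou's lemma.

The variance of $\xi_h(t)$ is at most $2\kappa^2/h$, and values at distance greater than $2h$ are independent. Hence $EX_h(\xi)\le2/\sqrt3<1.2$ and $\operatorname{Var}X_h(\xi)\le4\sqrt2\,h$. Chebyshev's inequality and $\sum_hh<2$ give $P(\xi\in\mathcal T)\ge1/2$.

For a closed set of probability at least $1/2$, the Gaussian isoperimetric inequality [Borell (1975)] states that

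$$P(\xi\in\mathcal T+z\mathcal O)\ge\Phi(z)\ge1-e^{-z^2/2},\qquad z>0,$$

where $\Phi$ is the standard normal distribution function. Take $z=\sqrt{2u}$, and apply Markov's inequality to the integral $X_h(\xi')$. □

**Proof of Proposition 3.3.** We work on the event of Lemma 5.3 and put $\tau=\sigma\sqrt u$. The rest of the argument is deterministic.

*The shift.* Let $g^\sharp$ be the centered Hardy–Littlewood maximal function of $g$, so that $\|g^\sharp\|_2\le4\|g\|_2$. By (K), $|K_hg|\le2\kappa g^\sharp$. With $\gamma_i=|\{2\kappa g^\sharp>A_i\}|$ we have $\sum_iA_i^r\gamma_i\le(1-2^{-r})^{-1}\|2\kappa g^\sharp\|_r^r$. Therefore

$$\sum_iA_i^2\gamma_i\le171\kappa^2\tau^2,\qquad\sum_iA_i^r\gamma_i\lesssim\tau^r\quad(r\le2). \tag{5.1}$$

Condition (K) also gives $\|K_hg\|_2^2\le8\kappa^2\tau^2$ and $\|K_hg\|_\infty^2\le4\kappa^2\tau^2/h$. Call $i$ *protected* if $v(A_i)\ge\tau^2$ and $A_i\ge3\kappa\tau$. For such $i$ we have $m_i\ge8\kappa^2\tau^2/A_i^2$, and hence

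$$|\{|K_hg|>A_i\}|\le m_i\,\mathbb I(h<m_i)\qquad\text{for all }h\in\mathcal H. \tag{5.2}$$

*Analysis of Step 1.* Fix $i$ and $e$, and omit them from $d$, $D$, $Q$ and $\hat h$. Let

$$\varepsilon(h)=|\{|\hat f_h-f|>3A_i\}|,\qquad\mathcal E(h)=\max_{\eta\le h}[\varepsilon(\eta)-Q(\eta)]_+.$$

Since $\hat f_h-f=(K_hf-f)+\sigma\xi'_h+K_hg$, we have $\mathcal E(h)\le b_i(h)+\gamma_i$. By (5.2), the term $\gamma_i$ can be dropped if $e=1$ and $i$ is protected.

The function $Q$ is nonincreasing. So for $\eta\le h$,

$$d(h,\eta)\le\varepsilon(h)+\varepsilon(\eta)\le2\mathcal E(h)+2Q(\eta),$$

which shows $D(h)\le2\mathcal E(h)$. If $\hat h\ge h$, then $d(\hat h,h)\le D(\hat h)+2Q(h)$. If $\hat h<h$, then $d(\hat h,h)\le D(h)+2Q(\hat h)$. In both cases the minimizing property of $\hat h$ gives $d(\hat h,h)\le2D(h)+4Q(h)$. Thus, for every $h\in\mathcal H$,

$$|\{|F_i^e-f|>9A_i\}|\le d(\hat h,h)+\varepsilon(h)\le5\mathcal E(h)+5Q(h). \tag{5.3}$$

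Take $C_0=C_1(16\kappa^2)^\beta$ in (3.6), and let $h_0$ minimize $b_i+G_i$. Suppose that $i\notin\mathcal A$ and $h_0<m_i$. The smallest $h'\in\mathcal H$ with $h'\ge m_i$ satisfies

$$h'<2m_i\le16\kappa^2\min\{1,v(A_i)/A_i^2\}.$$

So $C_1h'^\beta<A_i$, which gives $b_i(h')=0$. Also $Q_i^1(h')=G_i(h')\le G_i(h_0)$. In this case the extra penalty can therefore be avoided. With $\omega'_i=\omega_i+m_i\mathbb I(i\in\mathcal A)$, we obtain from (5.3)

$$|\{|F_i^0-f|>9A_i\}|\le5\omega_i+5\gamma_i, \tag{5.4}$$

$$|\{|F_i^1-f|>9A_i\}|\le5\omega'_i+5\gamma_i\,\mathbb I(i\text{ is not protected}). \tag{5.5}$$

In particular, $\delta_i\le10\omega'_i+10\gamma_i$.

*Analysis of Step 3.* Let $S_i=\{|F_i-f|>27A_i\}$. For given $t$, let $n(t)$ be the first index such that $t\notin S_i$ for all $i\ge n(t)$. This index passes the test in Step 3, so $\hat\imath(t)\le n(t)$. It follows that $|\hat f^v(t)-f(t)|\le81A_{n(t)}$. If $n(t)>0$, then $t\in S_{n(t)-1}$. Hence

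$$\|\hat f^v-f\|_r^r\le162^r\Big(\sigma^r+\sum_iA_i^r|S_i|\Big). \tag{5.6}$$

*The case $r\le2$.* If $i<\hat n$ or $i\notin\mathcal A$, then $|S_i|\le5\omega_i+5\gamma_i$. For the remaining indices, (5.4) gives $|S_i|\le\delta_i+5\omega_i+5\gamma_i$. If there are any, let $j$ be the smallest. Then $j\in\mathcal A$ and $j\ge\hat n$, so by (2.2),

$$\sum_{i\ge j}A_i^r\delta_i\le A_j^{r-2}\sum_{i\ge j}A_i^2\delta_i\lesssim A_j^{r-2}v(A_j)\le\Pi^r .$$

Now (3.7) follows from (5.6), (5.1) and Lemma 5.2.

*The case $r>2$.* Since $v$ is nondecreasing, $\sum_{i\in\mathcal A}A_i^rm_i$ is bounded by a geometric series with largest term $8\kappa^2\Pi^r$. Together with Lemma 5.2 this gives

$$\sum_iA_i^r\omega'_i\lesssim R^r+\Pi^r. \tag{5.7}$$

Put $A_*=\max(A,3\kappa\tau)$, and let $n$ be the first index with $n\ge\hat n$ and $A_n\ge A_*$. All $i\ge n$ are protected. By (5.4), (5.5) and (5.1),

$$\sum_iA_i^r|S_i|\lesssim\sum_iA_i^r\omega'_i+A_{n-1}^{r-2}\tau^2,$$

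where the last term is absent if $n=0$. If $A_{n-1}<A_*$, this term is $O(\Delta^r+\tau^r)$. Otherwise $v(A_{n-1})\ge\tau^2$ and $n-1<\hat n$. The failure of (2.2) at $n-1$ then gives

$$2000\kappa^2\tau^2<\sum_{i\ge n-1}A_i^2\delta_i\le10\sum_{i\ge n-1}A_i^2\omega'_i+1710\kappa^2\tau^2 .$$

Consequently $A_{n-1}^{r-2}\tau^2\lesssim\sum_iA_i^r\omega'_i$. Now (3.7) follows from (5.6) and (5.7).

Finally, for $f=0$ use $h=1$ in (5.3). Then (5.4) and (5.5) hold with $G_i(1)$ in place of both $\omega_i$ and $\omega'_i$. The argument applies with $\mathcal A$ empty, and $\sum_iA_i^rG_i(1)\lesssim\sigma^r$. □

For the lower bounds, fix a nonnegative $C^\infty$ function $\psi$ with support in $(0,1)$ and $\int\psi=1$. Put $c_1=32\|\psi\|_2^2$.

**Lemma 5.4.** *For finitely many $j\ge0$, let $2^{-j-1}<h_j\le2^{-j}$. Let $g_j$ be a sum of $n_j$ translates of $\alpha_j\psi(\cdot/h_j)$, $\alpha_j>0$, placed on nonoverlapping subintervals of $[0,1]$ of length $h_j$. Then*

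$$\Big\|\sum_jg_j\Big\|_{s,p,q}\lesssim\big\|\big(\alpha_jh_j^{-s}(n_jh_j)^{1/p}\big)_j\big\|_{\ell_q}.$$

*Proof.* Denote the terms on the right by $t_j$. For $i\le j$ we have $\|\operatorname{osc}_ig_j\|_p\le2\|g_j\|_p\lesssim t_j2^{-js}$. For $i>j$, Taylor's formula gives $\operatorname{osc}_ig_j\lesssim\alpha_j2^{-(i-j)(k+1)}$, and this oscillation vanishes outside a set of measure $3n_jh_j$. Thus

$$2^{is}\|\operatorname{osc}_ig_j\|_p\lesssim t_j\,2^{-|i-j|\min(s,\,k+1-s)}.$$

Sum over $j$ and apply Young's inequality. Also $\sum_j\|g_j\|_p\lesssim\max_jt_j$. □

The next lemma uses the change of measure argument of Lepski (1990) and Brown and Low (1996).

**Lemma 5.5.** *Let $A>0$, $0<h\le1$ and $g=2A\psi(\cdot/h)$. There is a constant $c_B>0$ such that $A\le\lambda c_Bh^\beta$ implies $g\in\lambda B$, for any $\lambda>0$. Moreover, if*

$$P_0\Big(\int_0^h|\tilde f|>Ah\Big)\le e^{-u}\qquad\text{for some }u\ge\max\{1,c_1A^2h/\sigma^2\},$$

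*then $P_g(\|\tilde f-g\|_r\ge Ah^{1/r})\ge1/3$.*

*Proof.* The first claim follows from Lemma 5.4 and $h^{1/p-s}\le h^{-\beta}$.

We have $\|g\|_2^2\le\sigma^2u/8$ and $E_0(dP_g/dP_0)^2=\exp(\|g\|_2^2/\sigma^2)$. By the Cauchy–Schwarz inequality, the event in the hypothesis has $P_g$-probability at most $e^{-u/2+u/16}<2/3$. Outside this event $\int_0^h|\tilde f-g|\ge Ah$, because $\int_0^hg=2Ah$. Hölder's inequality completes the proof. □

**Lemma 5.6.** *There is $c>0$ such that every estimate satisfies $\sup_{f\in B}P_f(\|\tilde f-f\|_r\ge cR)\ge1/2$.*

*Proof.* We use a standard product prior. Take a set of $J$ levels $j$, and write $h_j=2^{-j}$. Give each level its own dyadic interval of length $U=2^{-\lceil\log_2J\rceil}$. Divide this interval into cells of length $N_jh_j\le U$, where $N_j\ge2^8$ is a power of two. In each cell, independently, put a translate of $\alpha_j\psi(\cdot/h_j)$ on one of the $N_j$ subintervals of length $h_j$, chosen uniformly. Here

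$$\alpha_j=\epsilon\sigma(h_j^{-1}\log N_j)^{1/2}$$

with a small constant $\epsilon$. The chosen subintervals at level $j$ have total length $\pi_j=U/N_j$.

Condition on the positions in all cells but one. The Kullback divergence between two positions in that cell is $\epsilon^2\|\psi\|_2^2\log N_j\le\frac18\log N_j$. By Fano's inequality, any rule finds the position with probability at most $1/8+\log2/\log N_j\le1/4$.

Apply this to the rule that chooses the candidate closest to $\tilde f$ in $L_r$ of the cell. When it fails, the cell contributes at least $2^{-r}\alpha_j^rh_j$ to $\|\tilde f-f\|_r^r$. By Markov's inequality, with probability at least $1/2$ the successful cells carry at most half of the sum of these weights. Thus, with probability at least $1/2$ under the prior mixture,

$$\|\tilde f-f\|_r^r\ge2^{-r-1}\sum_j\alpha_j^r\pi_j .$$

It remains to choose the parameters so that

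$$\alpha_j\lesssim\epsilon,\qquad\alpha_jh_j^{-s}\pi_j^{1/p}\lesssim\epsilon J^{-1/q},\qquad\sum_j\alpha_j^r\pi_j\asymp\epsilon^rR^r. \tag{5.8}$$

For small $\epsilon$ the prior is then supported on $B$, by Lemma 5.4. Put $h_*=\sigma^{2/(2s+1)}$.

In the dense zone take $J=1$, $h_j\asymp h_*$ and $N_j=2^8$. Then $\alpha_j\asymp\epsilon h_j^s$, and (5.8) holds.

In the sparse zone take $J=1$, $h_j\asymp(\sigma^2\ell)^{1/(2\beta+1)}$ and $N_j\asymp h_j^{-\min(sp,1)}$, with $N_jh_j\le1$. Then $\alpha_j\asymp\epsilon h_j^\beta$, and (5.8) holds.

In the critical zone use levels with $\sigma^{2\zeta}h_*\le h_j\le\sigma^\zeta h_*$, for a small fixed $\zeta>0$. Take one such level if $q\le p$. Take all of them if $q>p$, so that $J\asymp\ell$. Choose $N_j$ such that

$$\pi_j\asymp J^{-p/q}\big(h_j^{2s+1}/(\sigma^2\ell)\big)^{p/2}.$$

These numbers lie between two powers of $\sigma$ whose exponents are positive multiples of $\zeta$. Hence $\log N_j\asymp\ell$. For small $\zeta$ we also have $\alpha_j\lesssim\epsilon$ and $h_j\le\pi_j$, that is, $N_jh_j\le U$. Finally, $\alpha_jh_j^{-s}\pi_j^{1/p}\asymp\epsilon J^{-1/q}$. Since $r=(2s+1)p$,

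$$\sum_j\alpha_j^r\pi_j\asymp\epsilon^rJ^{1-p/q}(\sigma^2\ell)^{sp}\asymp\epsilon^rR^r.\qquad\square$$

**Proof of Theorem 3.1.** The idea is to tolerate those peaks that $\tilde f$ almost never produces from pure noise. By Lemma 5.5, $\tilde f$ must then miss such peaks when they are present.

*Choice of $v$ and $T$.* Put

$$I(h)=\sup_{0<\eta\le h}\eta^{-1/2}\int_0^\eta|\tilde f|.$$

Call $V$ *admissible at $A$* if

$$\sigma^2/c_1\le V\le A^2,\qquad P_0\big(I(V/A^2)>\sqrt V\big)\le\exp(-c_1V/\sigma^2).$$

Let $v(A)$ be $c_1$ times the supremum of these $V$, with $\sup\emptyset=0$. A number that is admissible at $A$ is admissible at all larger heights, so $v$ is a tolerance.

Let $T$ be the smallest $x\ge1$ with

$$P_0(\|\tilde f\|_1>x)\le\exp(-c_1x^2/\sigma^2), \tag{5.9}$$

and $T=\infty$ if there is none. The minimum is attained by right continuity. Neither choice involves $B$, $r$ or $w$.

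*Lower bounds for the competitor.* Fix $B$ and $r$. Choose $\lambda\ge1$ with $\lambda c_B\ge\max\{1,L,C_0(2c_1)^\beta\}$. Put

$$x_0=\sup\Big\{x:\ \sup_{f\in\lambda B}P_f(\|\tilde f-f\|_r\ge x)\ge1/3\Big\}.$$

If $\mathcal R$ denotes the supremum on the right of (3.1), then

$$w(x)\le3\mathcal R\qquad\text{for }x<x_0. \tag{5.10}$$

This proves the theorem if $x_0=\infty$, so assume $x_0<\infty$. By Lemma 5.6, $x_0\ge cR\ge\sigma$. Lemma 5.5 with $h=1$ shows that

$$\text{if }\sigma\le x\le\max(1,L)\text{ and (5.9) holds, then }x\le x_0. \tag{5.11}$$

Next let $i\in\mathcal A$ with $v(A_i)>0$. Choose $V$ admissible at $A_i$ with $2c_1V\ge v(A_i)$, and put $h=V/A_i^2$. Then $A_i\le C_0(2c_1h)^\beta\le\lambda c_Bh^\beta$. The event $\{\int_0^h|\tilde f|>A_ih\}$ is contained in $\{I(h)>\sqrt V\}$. Lemma 5.5, with $u=c_1V/\sigma^2$, gives $(A_i^{r-2}V)^{1/r}=A_ih^{1/r}\le x_0$. We conclude that

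$$R+\Pi\lesssim x_0. \tag{5.12}$$

*Comparison of tails.* We claim that, for a constant $C'$, all $f\in B$ and all $x>x_0$,

$$P_f(\|\hat f^{v,T}-f\|_r>C'x)\le P_0(\|\tilde f\|_r>x). \tag{5.13}$$

If $T<L$, then $T\le x_0$ by (5.11), and the error is at most $T+L\le(1+L)x$. If $L\le T\le x$, the error is at most $2x$. In both cases (5.13) is trivial.

So let $T\ge L$ and $T>x$. Clipping then does not increase the error, and it suffices to consider $\hat f^v$. Write the right-hand side of (5.13) as $e^{-u}$. Since $x>x_0$, we have $u>1$. We also have $u<c_1x^2/\sigma^2$. Otherwise (5.9) would hold at $x$, which contradicts $T>x$ if $x\ge1$, and contradicts (5.11) if $x<1$. Hence $\sigma\sqrt u\lesssim x$. For $r\le2$, the claim now follows from Proposition 3.3 and (5.12).

For $r>2$ put $V=\sigma^2u/c_1<x^2$ and $A=(x^r/V)^{1/(r-2)}>x$. On the event $\{\|\tilde f\|_r\le x\}$, Hölder's inequality gives

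$$I(V/A^2)\le(V/A^2)^{1/2-1/r}x=\sqrt V.$$

Thus $V$ is admissible at $A$, and $v(A)\ge\sigma^2u$. Proposition 3.3 applies with $\Delta=c_1^{1/r}x$, and (5.13) follows from (5.12).

*Conclusion.* By (5.13), the variable $\|\hat f^{v,T}-f\|_r/(4C')$ under $P_f$ is stochastically no larger than $\max\{x_0/2,\|\tilde f\|_r\}$ under $P_0$. Using (5.10), its expected loss is at most

$$w(x_0/2)+E_0w(\|\tilde f\|_r)\le4\mathcal R.\qquad\square$$

**Proof of Theorem 3.2.** Write $\varphi=\varphi_\sigma(B)$.

(i) It suffices to show that, for $z\ge1$,

$$P_f(\|\hat f^v-f\|_r>C\varphi z)\le e^{-2\Psi(z)}, \tag{5.14}$$

and that the same holds with $\rho$ in place of $\varphi$ when $f=0$. Indeed, $Z=\|\hat f^v-f\|_r/(C\varphi)$ then satisfies $P_f(\Psi(Z)>y)\le e^{-2y}$ for $y\ge\Psi(1)$. Hence $E_fe^{\Psi(Z)}\le e^{\Psi(1)}+1$.

For $r\le2$ take $v\equiv0$, so that $\Pi=0$. Apply Proposition 3.3 with $u=2\Psi(z)\le2\Psi(1)z^2$.

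For $r>2$ put $V(x)=2\sigma^2\Psi(x/\rho)$ for $x\ge\rho$. Since $\rho\ge\sigma$, we have $V(x)\le2\Psi(1)x^2$. Define

$$v(A)=\sup\{V(x):x\ge\rho,\ x^r\le A^{r-2}V(x)\},$$

with $\sup\emptyset=0$. This is finite and nondecreasing. Given $x\ge\rho$, use Proposition 3.3 with $\sigma^2u=V(x)$ and $A^{r-2}=x^r/V(x)$. Then $\Delta=x$, and we obtain

$$P_f\big(\|\hat f^v-f\|_r>C(R+\Pi+x)\big)\le e^{-2\Psi(x/\rho)}.$$

For $f=0$ we may replace $R+\Pi$ by $\sigma$ and take $x=\rho z$. For $f\in B$ we take $x=\varphi z$, and (5.14) follows once we show $\Pi\lesssim\varphi$.

Let $i\in\mathcal A$ with $v(A_i)>0$, and put $\mu=v(A_i)/A_i^2$. Because $\theta/2-\beta(1-\theta)=1/r$,

$$\big(A_i^{r-2}v(A_i)\big)^{1/r}=(A_i\mu^{1/2})^\theta(A_i\mu^{-\beta})^{1-\theta}\le C_0^{1-\theta}v(A_i)^{\theta/2}. \tag{5.15}$$

Choose $x$ from the definition of $v(A_i)$ with $2V(x)\ge v(A_i)$. Put $y=(A_i^{r-2}V(x))^{1/r}$, so that $y\ge x$. By (5.15), $y^{2/\theta}\lesssim V(x)\le V(y)$. If $y>\varphi$, then (L) and (3.3) give

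$$y^{2/\theta}\lesssim(y/\varphi)^2V(\varphi)\le2(y/\varphi)^2\varphi^{2/\theta}.$$

As $2/\theta>2$, it follows that $y\lesssim\varphi$. Since $A_i^{r-2}v(A_i)\le2y^r$, this proves $\Pi\lesssim\varphi$.

(ii) Denote the estimates by $\tilde f$, and assume $C\ge1$ in (3.4). Since $\Psi$ is unbounded, Markov's inequality yields a fixed multiple $y$ of $\varphi'_\sigma$ such that

$$\sup_{f\in B}P_f(\|\tilde f-f\|_r\ge y)<1/3. \tag{5.16}$$

Lemma 5.6 gives $y\ge cR$, which settles the case $r\le2$.

Let $r>2$. By (3.4), $P_0(\|\tilde f\|_r>y)\le e^{-u}$ with $u=\Psi(y/(C\rho))-\log C$. Suppose that $u\ge1$, and put

$$V=\min\{c_1^{-1},c_B^2\}\min\{1,\sigma^2u\},\qquad h=(V/c_B^2)^{1/(2\beta+1)},\qquad A=c_Bh^\beta .$$

Then $h\le1$, $A^2h=V$ and $Ah^{1/r}\asymp V^{\theta/2}$. If $y\le Ah^{1/r}$, the event $\{\int_0^h|\tilde f|>Ah\}$ is contained in $\{\|\tilde f\|_r>y\}$, and Lemma 5.5 contradicts (5.16). Therefore

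$$\min\{1,\sigma^2u\}\lesssim y^{2/\theta}.$$

By (3.2) and $y\ge cR$, this also holds when $u<1$.

If $\sigma^2u\ge1$, then $y\gtrsim1$. This suffices, because $\sigma^2\Psi(x/\rho)\le\Psi(1)x^2$ for $x\ge\rho$ implies $\varphi=O(1)$. Otherwise, by (L) and (3.2),

$$\sigma^2\Psi(y/\rho)\le C^2\sigma^2(u+\log C)\lesssim y^{2/\theta}.$$

Replacing $y$ by $ay$, with $a\ge1$, multiplies the left-hand side by at most $a^2$ and the right-hand side by $a^{2/\theta}$. Also $y\gtrsim\max(R,\rho)$. So for a large fixed $a$, the number $ay$ belongs to the set in (3.3). Hence $\varphi\le ay=O(\varphi'_\sigma)$. □
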